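# A Polynomial-Time, Unanimous and Strategyproof-in-Expectation Cake Cutting Algorithm for Piecewise Constant Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cake cutting among strategic agents with piecewise constant valuations. Aziz and Ye showed that a randomized implementation of *Constrained Serial Dictatorship (CSD)* is strategyproof in expectation, robust proportional, symmetric and unanimous. CSD averages over all $n!$ orders of the agents, and its outcome is #P-hard to compute. We present *CPE (Congestion-based Pairwise Exchange)*, which has these four properties and runs in polynomial time for any number of agents.

CPE has two further guarantees in every realization. It is robust envy-free up to a factor of two. Moreover, if no point lies in more than $\kappa$ of the agents' favourite pieces of length $1/n$, then every agent obtains at least $1/\kappa$ of the value of her favourite piece. This fraction is optimal for every $\kappa$, whereas CSD can give only $O(1/\sqrt n)$ when $\kappa=2$.

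We also prove two impossibility results for unanimous algorithms that are strategyproof in expectation. With three or more agents, none is $0.99$-robust envy-free. With two or more agents, none is both proportional and non-wasteful.

## 1 Introduction

Cake cutting models the division of a heterogeneous resource, such as land or time on a shared machine, among $n$ agents who value its parts differently. The valuations are usually private. An algorithm should therefore treat the agents fairly, give them parts that they like, and offer them no reason to lie.

For piecewise uniform valuations, Chen et al. [5] achieved these aims deterministically. For piecewise constant valuations, Bu, Song and Tao [4] proved that no deterministic algorithm for two agents is strategyproof and proportional. Randomization avoids this obstacle: one can cut the cake into $n$ pieces that everyone values equally and hand them out at random [5, 10]. However, each agent then gets exactly $1/n$ of her total value, even if the agents want entirely different parts.

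*Unanimity* excludes such outcomes. It requires that when the agents' favourite pieces of length $1/n$ are disjoint, each agent receives her own. Aziz and Ye [2, Theorem 4] proved that a randomized implementation of CSD is strategyproof in expectation and, ex post, robust proportional, symmetric and unanimous. Its reported utilities are also the same in all realizations. Their theorem gives polynomial time and robust envy-freeness for two agents. When $n$ is part of the input, computing the outcome of CSD is #P-hard (Section 3). This leads to our question: *can the guarantees of CSD be obtained in polynomial time for any number of agents, and how far can they be strengthened?*

We answer the first part with a new algorithm, *CPE (Congestion-based Pairwise Exchange)*. It starts from equal division and lets every pair of agents trade once. The terms of a trade depend on how much the favourite pieces of the *other* agents overlap. The *congestion* $\kappa$ of a profile is the largest number of favourite pieces with a point in common. Throughout, ties between equally good pieces are broken to the left.

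**Theorem 1.** *For any $n\ge2$ agents with piecewise constant valuations, there is a randomized algorithm (CPE) that is strategyproof in expectation and runs in time polynomial in $n$ and the input size. The reported utilities do not depend on its random choice, and every realized allocation*

1. *is robust proportional, symmetric and unanimous;*
2. *gives each agent at least $1/\kappa$ of the value of her favourite piece;*
3. *is $\rho$-robust envy-free for $\rho=\max\{\frac12,\frac{\kappa-1}{\kappa+1}\}$.*

To our knowledge, no polynomial-time algorithm for arbitrary $n$ was known to combine strategyproofness in expectation with item 1. Item 2 extends unanimity, which concerns $\kappa=1$, to all profiles. Its bound cannot be improved for any $\kappa$, and CSD misses it by a factor of $\Omega(\sqrt n)$.

The next two theorems limit what can be added to Theorem 1. They cover randomized algorithms that use cardinal information and may discard cake.

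**Theorem 2.** *For piecewise constant valuations and any $n\ge3$, no algorithm is strategyproof in expectation, unanimous and $0.99$-robust envy-free.*

**Theorem 3.** *For piecewise constant valuations and any $n\ge2$, no algorithm is strategyproof in expectation, unanimous, proportional and non-wasteful.*

| Algorithm | Unanimous | $1/\kappa$ of favourite piece | Polynomial time |
|---|---|---|---|
| Randomized equal division [5, 10] | − | − | + |
| CSD [2] | + | − | − (#P-hard) |
| CPE | + | + | + |

*Table 1. Algorithms for $n$ agents with piecewise constant valuations. All three are strategyproof in expectation, robust proportional and symmetric.*

## 2 Preliminaries

### 2.1 Cake cutting setting

The cake is $[0,1)$ and the agents are $N=\{1,\dots,n\}$. A *piece* is a finite union of half-open intervals, and $len(X)$ is its length. We identify a piece with its indicator function. An *allocation* consists of disjoint pieces $X_1,\dots,X_n$. A *fractional allocation* consists of piecewise constant functions $x_1,\dots,x_n\ge0$ with $\sum_i x_i=1$. For a density $u$ and a function $f$ on the cake, we write $u(f)=\int_0^1u(y)f(y)\,dy$.

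### 2.2 Preference functions

Agent $i$ has a nonnegative piecewise constant density $v_i$. The reported breakpoints divide the cake into $m$ half-open intervals. For statements about running time, the input is rational. We write $\hat V_i$ for the set of densities *ordinally equivalent* to $v_i$. These have the same zero set as $v_i$ and order the points in the same way.

Agent $i$ ranks the points by decreasing density, and points of equal density from left to right. For a piece $R$ with $len(R)\ge1/n$, let $\mathrm{top}_i(R)$ consist of the points of $R$ whose predecessors in $R$ have total length less than $1/n$. This is a piece of length $1/n$. The *favourite piece* of agent $i$ is $T_i=\mathrm{top}_i([0,1))$. Two facts follow from the definition.

- **(T1)** For every $u\in\hat V_i$, the piece $\mathrm{top}_i(R)$ maximizes $u$ among the pieces of length $1/n$ in $R$.
- **(T2)** $T_i\cap R\subseteq\mathrm{top}_i(R)$. In particular, $\mathrm{top}_i(R)=T_i$ if $T_i\subseteq R$.

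The *load* is the function $\ell=\sum_iT_i$, and the *congestion* is $\kappa=\max_y\ell(y)$.

### 2.3 Properties of allocations

Following [2], an allocation is

- *proportional* if $v_i(X_i)\ge v_i([0,1))/n$ for all $i$;
- *robust proportional* if this remains true with any $u\in\hat V_i$ in place of $v_i$;
- *symmetric* if agents with identical valuations get equal utility;
- *non-wasteful* if every part with positive density for some agent goes to such an agent.

It is *$\rho$-robust envy-free* if $u(X_i)\ge\rho\,u(X_j)$ for all $i,j$ and all $u\in\hat V_i$. The case $\rho=1$ is the robust envy-freeness of [2].

### 2.4 Properties of cake cutting algorithms

An algorithm has one of the properties above if every realized allocation has it with respect to the reports. It is *unanimous* if $X_i=T_i$ for all $i$ whenever $\kappa=1$. This includes all profiles in which the best pieces of length $1/n$ are unique and disjoint. Our impossibility proofs use unanimity only on those profiles.

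An algorithm is *strategyproof in expectation* if, whatever the others report, a truthful report maximizes an agent's expected true utility.

## 3 A detour to random assignments

Suppose the cake consists of $n$ intervals of length $1/n$, and each agent has distinct constant densities on them. The intervals then play the role of houses. CSD lets the agents successively take a best remaining piece of length $1/n$, and averages the result over all orders. Its shares are therefore the probabilities of random serial dictatorship (RSD), which are #P-hard to compute [1, 11].

Shende and Purohit [12] studied *pairwise exchange mechanisms*. These add to equal division a transfer for each pair of agents, determined by the preferences of that pair alone. They showed that the strategyproof mechanisms in this class are envy-free in the sense of stochastic dominance. They also showed that, for $n\ge3$, no ordinal mechanism with both properties is unanimous. We keep their pairwise structure, but let the remaining agents determine the terms of each trade.

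## 4 CPE — Congestion-based Pairwise Exchange

Imagine that each agent owns a layer of the cake of thickness $1/n$. For every pair $i,j$, agent $i$ takes a bundle $g_{ij}$ from the layer of $j$, and $j$ takes $g_{ji}$ from the layer of $i$. Both choose from the same menu, which neither can influence. This will give strategyproofness and robust proportionality.

The difficulty is feasibility. Unanimity requires large trades, but a pair's menu cannot depend on the overlaps that the pair itself creates. CPE lets each agent take a safe amount of her favourite piece, together with a smaller amount of a second piece that avoids the points most in demand among the other $n-2$ agents. The weights are chosen so that no layer is overdrawn, even if all the second pieces coincide.

The algorithm has an integer parameter $\beta\in\{1,\dots,n\}$. CPE is the case $\beta=1$, and larger values are used in Section 6. We put $\Lambda=\max\{\beta,\kappa\}$, so that $\Lambda=\kappa$ for CPE.

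> **Algorithm 1 (CPE with parameter $\beta$).**
>
> 1. Compute the favourite pieces $T_1,\dots,T_n$ and the load $\ell$.
> 2. For all distinct $i,j$, let
> $$\ell_{ij}=\ell-T_i-T_j,\qquad L_{ij}=\max\{\beta,\max_y\ell_{ij}(y)\},\qquad R_{ij}=\{y:\ell_{ij}(y)<L_{ij}\}.$$
> 3. For all distinct $i,j$, let $S_{ij}=\mathrm{top}_i(R_{ij})$ and
> $$g_{ij}=\frac{T_i}{L_{ij}+1}+\frac{S_{ij}}{L_{ij}(L_{ij}+1)}.$$
> 4. For every $i$, let
> $$x_i=\frac1n\Big(1+\sum_{j\ne i}(g_{ij}-g_{ji})\Big).\tag{1}$$
> 5. Convert $x$ into an allocation with Algorithm 2.

Note that $L_{ij}=L_{ji}$ and $R_{ij}=R_{ji}$. The piece $R_{ij}$ contains everything outside the other $n-2$ favourite pieces. Its length is thus at least $2/n$, and Step 3 is well defined.

**Example 1 (Illustration of CPE).** Let five intervals $a,b,c,d,e$ of equal length be listed from left to right. Agents 1 and 2 have density $2$ on $a$ and $1$ on $c$. Agents 3 and 4 have density $2$ on $b$ and $1$ on $c$. Agent 5 has density $1$ on $c$. All other densities are zero, and $\kappa=2$.

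Without agents 1 and 3, the favourite pieces are disjoint. Hence $L_{13}=1$, $g_{13}=(a+d)/2$ and $g_{31}=(b+d)/2$. On the other hand, $L_{15}=2$, $g_{15}=a/2$ and $g_{51}=c/2$. Adding all trades gives
$$x_1=x_2=\big(\tfrac12,0,\tfrac1{10},\tfrac15,\tfrac15\big),\quad x_3=x_4=\big(0,\tfrac12,\tfrac1{10},\tfrac15,\tfrac15\big),\quad x_5=\big(0,0,\tfrac35,\tfrac15,\tfrac15\big).$$

Propositions 1–6 hold for every $\beta$. Proofs not given in the text are in the appendix.

**Proposition 1.** *The functions in (1) form a fractional allocation, and $\int x_i=1/n$ for every $i$.*

To obtain actual pieces we use a discrete version of the random rotation of Aziz and Ye [2]. Partition the cake into intervals, called *cells*, on which all reports and all $x_i$ are constant. Let $D$ be a common denominator of the values of the $x_i$.

> **Algorithm 2 (Random rotation).**
>
> 1. Draw $r$ uniformly from $\{0,\dots,D-1\}$.
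> 2. View each cell $J$ as $D$ equal slots, numbered modulo $D$. Starting at slot $r$, give consecutive blocks of slots to agents $1,\dots,n$. The number of slots for agent $i$ is $D$ times the value of $x_i$ on $J$.

Each agent receives at most two intervals per cell, so the slots need not be listed. The length she receives in a cell does not depend on $r$. Also, each point $y$ goes to agent $i$ with probability $x_i(y)$. Hence:

- **(R1)** If $u$ is constant on every cell, then $u(X_i)=u(x_i)$ in every realization. This covers every density ordinally equivalent to a report.
- **(R2)** For every density $u$, including one with unreported breakpoints, $\mathbb E[u(X_i)]=u(x_i)$.

**Proposition 2.** *Algorithm 1 uses $O(n^2(m+n^2)+nm\log m)$ arithmetic operations on numbers of polynomial size, and one uniform draw from at most $n^4$ values.*

**Proposition 3.** *Algorithm 1 is strategyproof in expectation.*

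**Proposition 4.** *Algorithm 1 is robust proportional and symmetric.*

The guarantee on favourite pieces holds point by point.

**Proposition 5.** *For every agent $i$, we have $x_i\ge T_i/\Lambda$. In particular, CPE is unanimous.*

**Proposition 6.** *The allocation returned by Algorithm 1 is $\rho$-robust envy-free for $\rho=\max\{\frac12,\frac{\Lambda-1}{\Lambda+1}\}$.*

Theorem 1 follows from (R1) and Propositions 1–6 with $\beta=1$. For two agents, CPE gives $x_1=(1+T_1-T_2)/2$, as CSD does. Then $x_1-x_2=T_1-T_2$, so the exact robust envy-freeness proved in [2] for two agents is retained.

Finally, the bound $1/\kappa$ is optimal, and CSD is far from it.

**Proposition 7.** *For every $1\le\kappa\le n$, there is a profile of congestion $\kappa$ in which no allocation gives all agents more than $1/\kappa$ of the value of their favourite pieces. For every $n\ge3$, there is a profile of congestion two in which CSD gives some agent less than $1/\sqrt{\lfloor(n-1)/2\rfloor}$ of that value.*

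## 5 Impossibility Results

One might hope to remove the approximation in Proposition 6. Theorem 2 shows that, for $n\ge3$, unanimity and strategyproofness in expectation force a loss that does not vanish as $n$ grows. Its proof adapts the three-agent argument of Shende and Purohit [12], which treats ordinal mechanisms and exact envy-freeness. We arrange for every manipulation to be an arbitrarily small change of density, so that cardinal information cannot help the algorithm.

Theorem 3 shows that non-wastefulness cannot be added to Theorem 1 either.

Unanimity is needed in both theorems. Split each cell equally among the agents who report a positive density on it, discard the cells that nobody wants, and apply Algorithm 2. This rule is non-wasteful. On the cells she desires, each agent gets at least $1/n$ and at least as much as anyone else, so the rule is robust proportional and robust envy-free. A truthful report maximizes her probability of receiving each desired point, so it is strategyproof in expectation.

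## 6 Extensions

### 6.1 Reducing envy

If unanimity is relaxed by a constant factor, the envy factor can be brought arbitrarily close to one for large $n$. The following is immediate from Propositions 1–6, since $\Lambda\ge\beta$.

**Corollary 1.** *For piecewise constant valuations and any integer $1\le\beta\le n$, there is a polynomial-time algorithm that is strategyproof in expectation, robust proportional, symmetric and $\frac{\beta-1}{\beta+1}$-robust envy-free. It gives each agent at least $1/\max\{\beta,\kappa\}$ of the value of her favourite piece.*

### 6.2 Matching CSD in expectation

CPE is not better than CSD for every agent. In Example 1, change the second choice of agents 1 and 2 to $d$, and that of agents 3 and 4 to $e$. CSD then gives agent 5 all of $c$, while CPE still gives her $3/5$ of it. If utilities may vary between realizations, the expected utilities of CSD can also be obtained in polynomial time, by the standard device of averaging over cyclic shifts.

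**Proposition 8.** *For piecewise constant valuations, there is a polynomial-time algorithm that is strategyproof in expectation, robust proportional, symmetric and unanimous, and whose expected fractional allocation is that of CSD with ties broken to the left.*

By Proposition 7, this algorithm does not have the $1/\kappa$ guarantee.

## 7 Related work and discussion

The closest earlier result is Theorem 4 of Aziz and Ye [2]. Later work on strategyproof cake cutting for piecewise constant valuations includes the impossibility results of Bei et al. [3] and of Bu, Song and Tao [4]. These concern deterministic algorithms and do not imply Theorems 2 and 3.

Trading away from equal division is not new. It underlies the mechanisms of [12] and the scoring-rule mechanisms of Freeman et al. [8]. The top-set competitive rule of Ma, Tao and Wang [9] has the form (1), with $g_{ij}$ equal to $1/(n-1)$ times the indicator of a top set of agent $i$. It is envy-free, but it never gives an agent more than $2/n$ of a good, so it is not unanimous for $n\ge3$. Our layers also follow the familiar idea of excluding one agent and giving her what the others leave [7]. The new ingredients here are the menus determined by congestion and the proof that they are jointly feasible.

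Connor et al. [6] showed that the worst-case envy factor of RSD in house allocation is $1/\sqrt2$. Our bound for CPE is better when $\kappa\ge6$ and worse when $2\le\kappa\le5$. We do not claim to improve their worst-case constant.

## 8 Conclusion

The properties that Aziz and Ye proved for CSD can be achieved in polynomial time for any number of agents, together with bounded envy and an optimal quantitative form of unanimity. Two questions remain for unanimous, robust proportional algorithms that are strategyproof in expectation. For $n\ge3$, their best robust envy factor lies between $1/2$ and $0.99$, and its value is unknown. We also do not know whether such an algorithm can be exactly envy-free with respect to the reported densities alone.

## References

1. H. Aziz, F. Brandt and M. Brill. The computational complexity of random serial dictatorship. *Economics Letters*, 2013.
2. H. Aziz and C. Ye. Cake cutting algorithms for piecewise constant and piecewise uniform valuations. arXiv:1307.2908, 2013.
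3. X. Bei, N. Chen, G. Huzhang, B. Tao and J. Wu. Cake cutting: envy and truth. *IJCAI*, 2017.
4. X. Bu, J. Song and B. Tao. On existence of truthful fair cake cutting mechanisms. *Artificial Intelligence*, 2023.
5. Y. Chen, J. K. Lai, D. C. Parkes and A. D. Procaccia. Truth, justice, and cake cutting. *Games and Economic Behavior*, 2013.
6. F. Connor, M. Dupré la Tour, L.-R. Langevin, V. V. Narayan, N. Ndiaye, N. Rahman and A. Vetta. Random serial dictatorship is $\sqrt2$-envy-free. arXiv:2607.03463, 2026.
7. B. Faltings. A budget-balanced, incentive-compatible scheme for social choice. *Agent-Mediated Electronic Commerce*, 2004.
8. R. Freeman, J. Witkowski, J. W. Vaughan and D. M. Pennock. An equivalence between fair division and wagering mechanisms. *Management Science*, 2024.
9. M. Ma, B. Tao and F. Wang. Truthful-in-expectation mechanism with constant maximin-share guarantee. arXiv:2609.35670, 2026.
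10. E. Mossel and O. Tamuz. Truthful fair division. *SAGT*, 2010.
11. D. Saban and J. Sethuraman. The complexity of computing the random priority allocation matrix. *Mathematics of Operations Research*, 2015.
12. P. Shende and M. Purohit. Strategy-proof and envy-free mechanisms for house allocation. arXiv:2010.16384, 2020.

## Appendix

### Proof of Theorem 2

Suppose such an algorithm exists. Divide the cake into $n$ intervals of length $1/n$ and call the first three $a,b,c$. Each agent $k\ge4$ has density one on the $k$th interval and zero elsewhere. Agents 1, 2 and 3 have density zero outside $a\cup b\cup c$. For $0<\delta<1/2$, each has two possible densities on $(a,b,c)$:

| Agent | First density | Second density |
|---|---|---|
| 1 | $v_1=(1,2\delta,\delta)$ | $v_1'=(1,\delta,2\delta)$ |
| 2 | $v_2=(1,\delta,1-\delta)$ | $v_2'=(1-\delta,\delta,1)$ |
| 3 | $v_3=(1,1-\delta,\delta)$ | $v_3'=(1-\delta,1,\delta)$ |

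Consider the profiles
$$P_0=(v_1',v_2',v_3'),\quad P_1=(v_1',v_2,v_3'),\quad P_2=(v_1,v_2,v_3'),$$
$$P_3=(v_1,v_2,v_3),\quad P_4=(v_1,v_2',v_3),\quad P_5=(v_1,v_2',v_3').$$
Choose a sequence $\delta\to0$ along which $n\,\mathbb E[len(X_i\cap U)]$ converges in all six profiles, for all $i$ and all unions $U$ of $a,b,c$. Denote the limit in the profile under discussion by $z_i(U)$, and write $ab$ for $a\cup b$, and so on. The shares of any one interval sum to at most one.

The two densities of an agent have the same limit. Applying strategyproofness in both directions therefore shows that

- $z_1(a)$ is the same in $P_1$ and $P_2$;
- $z_2(ac)$ is the same in $P_0$ and $P_1$, and the same in $P_3$ and $P_4$;
- $z_3(ab)$ is the same in $P_2$ and $P_3$, and the same in $P_4$ and $P_5$.

Suppose agent $i\le3$ reports $v$, and let $U$ consist of her best one, two or three intervals. For every $\varepsilon>0$, the density $U+\varepsilon v$ is ordinally equivalent to $v$. Letting $\varepsilon\to0$ in the envy condition and taking expectations gives
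$$z_i(U)\ge0.99\,z_j(U)\quad\text{for all }j.\tag{2}$$

*Profile $P_1$.* Unanimity at $P_0$ gives $z_2(ac)=1$. By (2), $z_1(ac)\ge0.99$. At most one unit of these shares comes from $c$, so $z_1(a)+z_2(a)\ge0.99$. Since $z_1(a)\ge0.99\,z_2(a)$, we get $z_1(a)\ge0.99^2/1.99>0.49$.

*Profile $P_2$.* Again $z_1(a)>0.49$, so (2) gives $z_2(a)>0.48$. Hence $z_1(ab)+z_3(ab)<1.52$. Since $z_1(ab)\ge0.99\,z_3(ab)$,
$$z_3(ab)<1.52/1.99<0.77.\tag{3}$$

*Profile $P_4$.* Unanimity at $P_5$ gives $z_3(ab)=1$. By (2), $z_1(ab)\ge0.99$, so $z_2(ab)\le0.01$. Also by (2), $z_2(abc)\ge0.99$. Thus $z_2(c)\ge0.98$.

*Profile $P_3$.* From $P_4$ we have $z_2(ac)\ge0.98$. Both $z_1(a)$ and $z_3(a)$ are at least $0.99\,z_2(a)$, so $z_2(a)\le1/2.98<0.34$. Hence $z_2(c)>0.64$ and $z_1(c)+z_3(c)<0.36$. By (2), both $z_1(abc)$ and $z_3(abc)$ are at least $0.99\cdot0.98>0.97$. Therefore $z_1(ab)+z_3(ab)>1.58$. Since $z_3(ab)\ge0.99\,z_1(ab)$,
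$$z_3(ab)>1.58\cdot0.99/1.99>0.78.$$
This contradicts (3), because $z_3(ab)$ is the same in $P_2$ and $P_3$. ∎

### Proof of Theorem 3

Divide the cake into intervals $I_1,\dots,I_n$ of length $1/n$. Each agent $j\ge2$ has density one on $I_j$ and zero elsewhere. Agent 1 has density $2$ on $I_1$ and $1$ elsewhere. By unanimity, a truthful report gives her exactly $I_1$.

Suppose she reports $1/4$ on $I_1$ and $1$ elsewhere. Only she desires $I_1$, so non-wastefulness still gives her all of it. Proportionality for the report requires
$$\frac1{4n}+len(X_1\setminus I_1)\ge\frac{n-1}{n^2}\ge\frac1{2n}.$$
She thus receives additional cake of true value at least $1/(4n)$ in every realization. This contradicts strategyproofness in expectation. ∎

### Proof of Proposition 1

The transfers in (1) cancel when summed over $i$, so $\sum_ix_i=1$. The two coefficients in $g_{ij}$ sum to $1/L_{ij}$. Hence $\int g_{ij}=1/(nL_{ij})=\int g_{ji}$, and $\int x_i=1/n$.

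To prove $x_i\ge0$, we fix $i$ and show that
$$\sum_{j\ne i}g_{ji}(y)\le1\quad\text{for every }y.\tag{4}$$
Let $\ell'=\ell-T_i$ and $M=\max\{\beta,\max_y\ell'(y)\}$. For $j\ne i$ we have $\ell_{ij}=\ell'-T_j$, so $L_{ij}\in\{M-1,M\}$. Call $j$ *pivotal* if $L_{ij}=M-1$.

If $j$ is not pivotal, then $\ell_{ij}\le M-1<L_{ij}$ on $T_j$. Thus $T_j\subseteq R_{ij}$, and (T2) gives $S_{ji}=T_j$ and $g_{ji}=T_j/M$. If no agent is pivotal, the sum in (4) is $\ell'(y)/M\le1$.

Now suppose that some agent is pivotal. Then $M-1\ge\beta\ge1$, so $M\ge2$ and some point $y^*$ has $\ell'(y^*)=M$. The favourite piece of every pivotal agent contains $y^*$, so there are at most $M$ pivotal agents. For each of them,
$$g_{ji}=\frac{T_j}{M}+\frac{S_{ji}}{M(M-1)}.$$
Let $s(y)$ be the number of pivotal $j$ with $y\in S_{ji}$. Then
$$\sum_{j\ne i}g_{ji}(y)=\frac{\ell'(y)}M+\frac{s(y)}{M(M-1)}.$$
Since $S_{ji}\subseteq R_{ij}$, every agent counted by $s(y)$ satisfies $\ell'(y)-T_j(y)\le M-2$. There are three cases.

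- If $\ell'(y)=M$, then $s(y)=0$ and the sum is $1$.
- If $\ell'(y)=M-1$, every counted agent has $y\in T_j$. So $s(y)\le M-1$, and the sum is at most $\frac{M-1}M+\frac1M=1$.
- If $\ell'(y)\le M-2$, then $s(y)\le M\le2(M-1)$, and the sum is at most $\frac{M-2}M+\frac2M=1$.

This proves (4). ∎

### A lemma on the trades

**Lemma 1.** *Let $i\ne j$.*

1. *$\Lambda-2\le L_{ij}\le\Lambda$.*
2. *If $L_{ij}=\Lambda$, then $g_{ij}=T_i/\Lambda$.*
3. *At every $y\in T_i$, we have $g_{ij}(y)-g_{ji}(y)\ge(1-T_j(y))/\Lambda$.*

*Proof.* Part 1 holds because $\ell-2\le\ell_{ij}\le\ell$.

For part 2, note that $\ell_{ij}\le\ell-1<\Lambda$ on $T_i$. So $T_i\subseteq R_{ij}$, and $S_{ij}=T_i$ by (T2).

For part 3, the case $L_{ij}=\Lambda$ follows by applying part 2 to both agents. Otherwise $L_{ij}+1\le\Lambda$. If $y\in S_{ji}$, then $y\in T_i\cap R_{ij}\subseteq S_{ij}$ by (T2). Thus $S_{ij}(y)\ge S_{ji}(y)$, and
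$$g_{ij}(y)-g_{ji}(y)\ge\frac{1-T_j(y)}{L_{ij}+1}\ge\frac{1-T_j(y)}{\Lambda}.\qquad∎$$

### Proof of Proposition 2

Sorting the $m$ intervals for all agents takes $O(nm\log m)$ operations. Each $T_i$ is then found greedily and introduces at most one new cut point. Each $R_{ij}$ is a union of the resulting intervals, and each $S_{ij}$ introduces at most one further cut point. There are thus at most $m+n^2$ cells.

For each pair, we can compute $L_{ij}$, $R_{ij}$ and $S_{ij}$ and tabulate $g_{ij}$ in $O(m+n^2)$ operations. Sorting the cut points, evaluating (1) and running Algorithm 2 also fit within the stated bound. All cell endpoints are integer combinations of the input breakpoints and $1/n$, so they have a common denominator of polynomial size.

By parts 1 and 2 of Lemma 1, we may take $D$ to be $n$ times the product of the positive members of $\{\Lambda,\Lambda-1,\Lambda-2\}$. Since $\Lambda\le n$, we have $D\le n^4$. ∎

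### Proof of Proposition 3

Fix the reports of all agents other than $i$. They determine $L_{ij}$, $R_{ij}$ and $g_{ji}$ for every $j\ne i$. By (R2), the expected true utility of agent $i$ is a constant plus
$$\frac1n\sum_{j\ne i}\left(\frac{v_i(T_i)}{L_{ij}+1}+\frac{v_i(S_{ij})}{L_{ij}(L_{ij}+1)}\right),$$
where $v_i$ is her true density, and $T_i$ and $S_{ij}$ are computed from her report. For any report, these pieces have length $1/n$ and $S_{ij}\subseteq R_{ij}$. By (T1), the truthful report maximizes all terms simultaneously. ∎

### Proof of Proposition 4

Let $u\in\hat V_i$. By (T1), $u(T_i)\ge u(T_j)$ and $u(S_{ij})\ge u(S_{ji})$. Hence $u(g_{ij})\ge u(g_{ji})$ for every $j\ne i$. Now (1) and (R1) give $u(X_i)=u(x_i)\ge u([0,1))/n$.

Steps 1–4 do not use the names of the agents. So $v_i=v_j$ implies $x_i=x_j$, and the two agents get equal utility by (R1). ∎

### Proof of Proposition 5

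Outside $T_i$, the claim is $x_i\ge0$, which is part of Proposition 1. For $y\in T_i$, part 3 of Lemma 1 gives
$$n\,x_i(y)\ge1+\sum_{j\ne i}\frac{1-T_j(y)}\Lambda=1+\frac{n-\ell(y)}\Lambda\ge\frac n\Lambda.$$
If $\beta=\kappa=1$, then $x_i\ge T_i$ and $\int x_i=1/n$. So $x_i=T_i$, and Algorithm 2 returns $X_i=T_i$. ∎

### Proof of Proposition 6

Fix distinct agents $i,j$ and a density $u\in\hat V_i$. Put $t=u(T_i)$. By (T1), every piece of length $1/n$ has $u$-value at most $t$. By (R1) it suffices to compare $u(x_i)$ with $u(x_j)$. Propositions 1 and 5 give
$$u(x_j)=u(X_j)\le t,\qquad u(x_i)\ge t/\Lambda.\tag{5}$$
This proves the claim for $\Lambda\le2$. Assume from now on that $\Lambda\ge3$.

For distinct agents $h,k$, let $e_{hk}=g_{hk}-T_h/\Lambda$. By Lemma 1, $e_{hk}=0$ if $L_{hk}=\Lambda$. Otherwise
$$e_{hk}=\Big(\frac1{L_{hk}+1}-\frac1\Lambda\Big)T_h+\frac{S_{hk}}{L_{hk}(L_{hk}+1)},$$
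and both coefficients are nonnegative. In either case, (T1) yields
$$0\le u(e_{hk})\le\Big(\frac1{L_{hk}}-\frac1\Lambda\Big)t,\qquad\text{and}\qquad u(e_{ik})\ge u(e_{ki})\ \text{ for all }k\ne i.\tag{6}$$

Equation (1) can be rewritten as
$$n\,x_h=1+\frac{nT_h-\ell}\Lambda+\sum_{k\ne h}(e_{hk}-e_{kh}).$$
Consequently,
$$n\big(u(x_j)-u(x_i)\big)=\frac n\Lambda\big(u(T_j)-t\big)+\sum_{k\ne j}u(e_{jk}-e_{kj})-\sum_{k\ne i}u(e_{ik}-e_{ki}).$$
The first term is at most zero. By (6), the last sum is nonnegative, the term $k=i$ of the middle sum is at most zero, and each $u(e_{kj})$ is nonnegative. Therefore
$$n\big(u(x_j)-u(x_i)\big)\le t\sum_{k\ne i,j}\Big(\frac1{L_{jk}}-\frac1\Lambda\Big).\tag{7}$$

Let $q\le n-2$ be the number of agents $k\ne i,j$ with $L_{jk}=\Lambda-2$. If $q>0$, then $\Lambda>\beta$, so some point has load $\Lambda$. This point lies in $T_j$ and in $T_k$ for each of the $q$ agents. Hence $q\le\Lambda-1$, and
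$$\frac{q\Lambda}{\Lambda-2}=q+\frac{2q}{\Lambda-2}\le(n-2)+4=n+2.$$
All other terms of (7) have $L_{jk}\ge\Lambda-1$. So the sum in (7) is at most
$$\frac{n-2}{\Lambda(\Lambda-1)}+\frac q{(\Lambda-1)(\Lambda-2)}=\frac1{\Lambda(\Lambda-1)}\Big(n-2+\frac{q\Lambda}{\Lambda-2}\Big)\le\frac{2n}{\Lambda(\Lambda-1)}.$$
Together with (5), this gives
$$u(x_j)-u(x_i)\le\frac{2t}{\Lambda(\Lambda-1)}\le\frac2{\Lambda-1}\,u(x_i).$$
Thus $u(x_i)\ge\frac{\Lambda-1}{\Lambda+1}u(x_j)$. This factor is at least $1/2$ for $\Lambda\ge3$. ∎

### Proof of Proposition 7

Divide the cake into $n$ intervals of length $1/n$. For the first claim, let $\kappa$ agents have density one on the same interval and zero elsewhere. Let every other agent desire only an interval of her own. One of the $\kappa$ agents receives at most $1/\kappa$ of the common interval.

For the second claim, let $p=\lfloor(n-1)/2\rfloor$ and choose distinct intervals $a_1,\dots,a_p,c$. Form $p$ pairs among the first $n-1$ agents. Both members of pair $s$ have density $2$ on $a_s$, density $1$ on $c$, and zero elsewhere. Agent $n$ desires only $c$. If an agent is left over, she desires only a further interval. The congestion is two.

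In any order, each agent takes her favourite piece until the second member of some pair is reached. That agent takes $c$ if it is still available. So agent $n$ receives all of $c$ if no complete pair precedes her, and none of it otherwise. Generate the random order by independent uniform arrival times in $[0,1]$. Her share of $c$ under CSD is then
$$\int_0^1(1-\tau^2)^p\,d\tau\le\int_0^\infty e^{-p\tau^2}\,d\tau=\frac{\sqrt\pi}{2\sqrt p}<\frac1{\sqrt p}.\qquad∎$$

### Proof of Proposition 8

Draw a uniformly random order of the agents. For each of its $n$ cyclic shifts, let each agent $i$ in turn take $\mathrm{top}_i$ of the remaining cake. Average these $n$ allocations. Then average the shares within each class of agents with identical reports, and apply Algorithm 2. There are at most $m+n^2$ cells, and the common denominator $D=n\cdot n!$ has polynomially many bits. The running time is therefore polynomial.

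Let $U=\{y:v_i(y)\ge\theta\}$ for some $\theta>0$. In position $s$, agent $i$ obtains a part of $U$ of length at least
$$\min\Big\{\frac1n,\ \max\Big\{0,\ len(U)-\frac{s-1}n\Big\}\Big\}.$$
She occupies each position once, and these bounds sum to $len(U)$. Her average share of $U$ is thus at least $len(U)/n$. Every $u\in\hat V_i$ is a nonnegative combination of such sets $U$, so robust proportionality follows. Averaging within classes preserves it and gives symmetry. If $\kappa=1$, then by (T2) each agent takes $T_i$ in every order, and all classes are singletons. This gives unanimity.

Each cyclic shift is a uniformly random order. Before the averaging within classes, the expected allocation is therefore that of CSD. CSD gives equal shares to identical reports, so this averaging leaves the expectation unchanged at every profile. Finally, in a fixed order an agent cannot influence the cake available to her, and truthful reporting is optimal by (T1). By (R2), the algorithm is strategyproof in expectation. ∎
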